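\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hxi}{\widehat{\boldsymbol{\xi}}_{ij}}
\newcommand{\hp}{\widehat{\mathbf{p}}}
\newcommand{\tp}{\widetilde{\mathbf{p}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Duality Proof for Partition-based Distributionally Robust Optimization with Order Cone Constraints}
\author{Claude}
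\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esteban-P\'erez and Morales recast their partition-based distributionally robust optimization problem as a single-level program. Their proof combines duality for moment problems, Sion's minimax theorem and two further Lagrangian dualizations. We give a short proof that uses none of these. The multiplier of the transport budget is an explicit slope, found by mixing two relocations of the data. All other constraints are handled at once by one subgradient of a finite convex function on Euclidean space. No Slater point is needed for the order cone or for the ball of probability masses. The original statement needs a qualification in two degenerate situations, as we show by example. The same argument gives the exact value of the single-level program in those situations too, and it covers every instance for which the original derivation is valid.
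\end{abstract}

\section{Introduction}

In \emph{distributionally robust optimization} (DRO), a decision is judged by its worst expected loss over an \emph{ambiguity set} of probability distributions. Esteban-P\'erez and Morales \cite{EM} build this set from a partition of the support. The masses of the regions must stay near their empirical values and lie in an order cone, while the distributions inside the regions share one transport budget. Their main result \cite[Theorem~1]{EM} turns this min-max problem into a single minimization, on which all their tractable reformulations rest.

Results of this kind have been proved in several ways:
\begin{enumerate}
\item \emph{Moment-problem approach:} The worst-case expectation is dualized as a linear program over measures \cite{Shapiro,MK}. The proof in \cite{EM} does this for fixed masses. It then dualizes the ball of masses, applies Sion's theorem \cite{Sion}, and dualizes the simplex and the cone under a Slater condition.
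\item \emph{Direct approaches for one transport ball:} Blanchet and Murthy \cite{BM} use Fenchel duality and compact approximation. Gao and Kleywegt \cite{GK} mix transport maps obtained from the dual optimality conditions. The shortest general proof we know, by Zhang, Yang and Gao \cite{ZYG}, applies the Legendre transform twice to the worst-case loss as a function of the radius.
\item \emph{Finite-dimensional approach:} Uncertain masses on finitely many scenarios are treated by Lagrange or Fenchel duality \cite{BT13,BT15}. Boundedness of the feasible set can replace the Slater condition there; see, for example, \cite{ZKW}.
\item \emph{Lifting approach:} Joint reweighting and transport is written as a transport problem with conditional moment constraints. Duality then follows from compactness \cite{BKLT} or by repairing almost feasible couplings \cite{CR}.
\end{enumerate}

We know of no second proof of \cite[Theorem~1]{EM}. Substituting \cite{ZYG} for its first step would still leave a minimax theorem and a strong duality theorem for the masses to be invoked. Our contributions are the following:
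\begin{enumerate}
\item We prove the theorem without any minimax or strong duality theorem. The masses are never held fixed, so there is no supremum and infimum to exchange. The only distributions we construct have finite support, so there is no disintegration or measurable selection either.
\item We determine the exact range of validity of the theorem. Read literally, it can fail if the transport budget is zero, or if a region with unbounded loss is forced to have zero mass. We compute the value of the single-level program in all cases.
\end{enumerate}

The individual devices are classical. That a transport budget needs only one-dimensional convexity is the insight of \cite{ZYG}, the work closest to ours. Mixing a map below the budget with one above it appears in \cite{GK}. Our choice of slope is the one-dimensional extension step of the Hahn--Banach theorem, and our treatment of the masses adapts the standard argument that a finite sublinear function is a support function (cf.\ \cite[Section~13]{Rock}). What we add is their combination into a complete proof, and the analysis of the degenerate cases.

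Section~\ref{sec:model} contains the model, the theorem and its proof. Section~\ref{sec:degenerate} deals with degenerate instances, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notation.} We write $\be$ for the all-ones vector and $\delta_{\bxi}$ for the unit mass at $\bxi$. The support function of a set $A$ is $S_A(\bs)=\sup_{\bp\in A}\ip{\bp}{\bs}$. The conjugate of a function $\psi$ is $\psi^*(\by)=\sup_{\bq}[\ip{\by}{\bq}-\psi(\bq)]$, and the dual of a cone $\cC$ is $\cC^*=\{\by:\ip{\by}{\bp}\geqslant0\ \forall\bp\in\cC\}$. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, and terms of zero probability are omitted from sums. We use only three facts from convex analysis in $\R^m$ \cite[Theorems 23.4, 12.2 and 14.1]{Rock}:
\begin{itemize}
\item a convex function $h:\R^m\to\R$ has a subgradient at every point;
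\item $\psi^{**}=\psi$ for every proper, convex, lower semicontinuous $\psi$;
\item $\cC^{**}=\cC$ for every nonempty closed convex cone $\cC$.
\end{itemize}

\section{The partition-based model and its reformulation}\label{sec:model}

Let $\Xi\subseteq\R^d$ be a Borel set, and let $c:\Xi\times\Xi\to[0,\infty)$ be measurable and zero on the diagonal. The optimal transport cost between two distributions is
\[
C(P,Q)=\inf\Big\{\int c\,d\Pi:\ \Pi\text{ has first marginal }P\text{ and second marginal }Q\Big\}.
\]
Unlike \cite{EM}, we do not need $c$ to be convex or lower semicontinuous. Infinite costs are covered in the remarks after the proof.

\subsection{Formulation of the model}

The set $\Xi$ is divided into Borel regions $\Xi_1,\dots,\Xi_m$. Region $\Xi_i$ holds $N_i\geqslant1$ data points $\hxi$, $j\leqslant N_i$. (In \cite{EM}, a region without samples receives one artificial point. Its choice plays no role here.) Put
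\[
\widehat Q_i=\frac1{N_i}\sum_{j}\delta_{\hxi},\qquad \widehat p_i=\frac{N_i}{N_1+\dots+N_m}.
\]
Let $\psi:\R^m\to[0,\infty]$ be convex and lower semicontinuous with $\psi(\hp)=0$; this is the function $\widetilde c(\cdot,\hp)$ of \cite{EM}. Given a nonempty closed convex cone $\cC$ and $\rho\geqslant0$, the admissible masses form the convex set
\[
\cP=\{\bp\in\R^m_+:\ \ip{\be}{\bp}=1,\ \bp\in\cC,\ \psi(\bp)\leqslant\rho\}.
\]
For a budget $\varepsilon\geqslant0$ and a real-valued loss $f(\bx,\bxi)$, measurable in $\bxi$, the DRO problem is
\[
\text{(P)}\qquad\inf_{\bx\in X}\ \sup_{\bp\in\cP,\ Q_1,\dots,Q_m}\Big\{\E_Q[f(\bx,\bxi)]:\ B:=\sum_ip_i\,C(Q_i,\widehat Q_i)\leqslant\varepsilon\Big\}.
\]
Here $Q_i$ is a distribution on $\Xi_i$, $Q=\sum_ip_iQ_i$, and the expectation is required to exist in $[-\infty,\infty]$. As in the proof in \cite{EM}, the regions are regarded as disjoint, so that $p_i=Q(\Xi_i)$ and $Q_i$ is the conditional distribution on $\Xi_i$.

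The single-level program is
\begin{align*}
\text{(P0)}\qquad\inf\quad&\theta\varepsilon+\lambda\rho+\eta+\lambda\psi^*\left(\frac{\big(\frac1{N_i}\sum_jt_{ij}\big)_{i\leqslant m}+\bmu-\eta\be+\tp}{\lambda}\right)\\
\text{s.t.}\quad&t_{ij}\geqslant\sup_{\bxi\in\Xi_i}\big[f(\bx,\bxi)-\theta c(\bxi,\hxi)\big]\qquad\forall i\leqslant m,\ j\leqslant N_i,\\
&\bx\in X,\ \ \theta,\lambda\geqslant0,\ \ \eta\in\R,\ \ \bmu\in\R^m_+,\ \ \tp\in\cC^*,\ \ t_{ij}\in\R.
\end{align*}
The last term of the objective has its usual meaning for all $\lambda\geqslant0$:
\begin{equation}\label{persp}
\lambda\psi^*(\by/\lambda)=\sup_{\bq:\,\psi(\bq)<\infty}\big[\ip{\by}{\bq}-\lambda\psi(\bq)\big].
\end{equation}
This is nonincreasing in $\lambda$, so excluding $\lambda=0$ would not change the infimum.

From now on we fix $\bx$ and drop it from the notation. Let $V$ be the inner supremum in (P), and let $D$ be the infimum in (P0) over the remaining variables. For $\theta\geqslant0$, define
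\[
\tau_{ij}(\theta)=\sup_{\bxi\in\Xi_i}\big[f(\bxi)-\theta c(\bxi,\hxi)\big],\qquad
\tau^0_{ij}=\sup\big\{f(\bxi):\bxi\in\Xi_i,\ c(\bxi,\hxi)=0\big\}.
\]
Each $\tau_{ij}$ is nonincreasing, and $\tau_{ij}(\theta)\geqslant\tau_{ij}^0\geqslant f(\hxi)$. Let $\btau(\theta)$ and $\btau^0$ be the vectors of averages over $j$, so that $\tau_i(\theta)=\frac1{N_i}\sum_j\tau_{ij}(\theta)$. Finally, put
\[
g(\theta)=\theta\varepsilon+\sup_{\bp\in\cP}\ip{\bp}{\btau(\theta)},\qquad T=\{\theta\geqslant0:\btau(\theta)\in\R^m\}.
\]

\subsection{The reformulation theorem}

The following assumption is not stated in \cite{EM}. Section~\ref{sec:examples} shows that the theorem is false if either part is dropped, and Section~\ref{sec:degenerate} settles the instances that violate it.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] For each $i$, either $p_i>0$ for some $\bp\in\cP$, or $f$ is bounded above on $\Xi_i$.
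\item[(b)] Either $\varepsilon>0$, or $\btau(\theta)\to\btau^0$ as $\theta\to\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Single-level reformulation \cite{EM}]\label{main}
Let $\varepsilon,\rho\geqslant0$. Under Assumption~\ref{ass}, $V=D$. Hence, if the assumption holds for each $\bx\in X$, then \textup{(P)} and \textup{(P0)} minimize the same function of $\bx$.
\end{theorem}

\begin{proof}
\emph{Step 1: $V\leqslant\inf_{\theta\geqslant0}g(\theta)$.}
Take a feasible point of (P) and an index $i$ with $p_i>0$. Integrate the inequality $f(\bxi)\leqslant\theta c(\bxi,\hxi)+\tau_{ij}(\theta)$ against a finite-cost coupling of $Q_i$ and $\widehat Q_i$. The infimum over couplings gives $\E_{Q_i}[f]\leqslant\theta C(Q_i,\widehat Q_i)+\tau_i(\theta)$. Summing with weights $p_i$,
\begin{equation}\label{weak}
\E_Q[f]\leqslant\theta B+\ip{\bp}{\btau(\theta)}\leqslant g(\theta).
\end{equation}

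\emph{Step 2: $\inf_{\theta\geqslant0}g(\theta)\leqslant V$.}
We may suppose that $\cP\neq\emptyset$ and $V<\infty$. A \emph{move} consists of a vector $\bp\in\cP$ and a destination $\bxi_{ij}\in\Xi_i$ for each data point. Its loss and its cost are
\[
a=\sum_{i,j}\frac{p_i}{N_i}f(\bxi_{ij}),\qquad b=\sum_{i,j}\frac{p_i}{N_i}c(\bxi_{ij},\hxi).
\]
The destinations are chosen independently of one another, so
\begin{equation}\label{gmoves}
g(\theta)=\sup_{\text{moves}}\,[a+\theta(\varepsilon-b)].
\end{equation}
For any two moves and any $w\in[0,1]$,
\begin{equation}\label{mix}
(1-w)b+wb'\leqslant\varepsilon\quad\Longrightarrow\quad(1-w)a+wa'\leqslant V.
\end{equation}
Indeed, send mass $(1-w)p_i/N_i$ from $\hxi$ to $\bxi_{ij}$, and mass $wp_i'/N_i$ from $\hxi$ to $\bxi'_{ij}$. The resulting distribution has region masses $(1-w)\bp+w\bp'\in\cP$ and expected loss $(1-w)a+wa'$. All data points of a region send the same total mass, so after normalization this plan couples $Q_i$ with $\widehat Q_i$. Thus $B\leqslant(1-w)b+wb'$, which proves \eqref{mix}.

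Suppose that $\varepsilon>0$, and set
\[
\theta=\inf\Big\{\frac{V-a}{\varepsilon-b}:\ \text{moves with }b<\varepsilon\Big\}.
\]
Leaving the data in place costs nothing, so such moves exist. By \eqref{mix} with $w=0$, we have $0\leqslant\theta<\infty$, and every move with $b\leqslant\varepsilon$ satisfies $a+\theta(\varepsilon-b)\leqslant V$. Now take a move with $b'>\varepsilon$. For any move with $b<\varepsilon$, \eqref{mix} with $w=(\varepsilon-b)/(b'-b)$ rearranges to
\[
\frac{a'-V}{b'-\varepsilon}\leqslant\frac{V-a}{\varepsilon-b}.
\]
The left side is therefore at most $\theta$, that is, $a'+\theta(\varepsilon-b')\leqslant V$. By \eqref{gmoves}, $g(\theta)\leqslant V$.

If $\varepsilon=0$, then \eqref{mix} applied to moves of zero cost gives $\ip{\bp}{\btau^0}\leqslant V$ for all $\bp\in\cP$. So $\tau_i^0$ is finite whenever some $\bp\in\cP$ has $p_i>0$. Taking the maximum over these $i$, we get $g(\theta)\leqslant V+\max_i[\tau_i(\theta)-\tau_i^0]$, which tends to $V$ by Assumption~\ref{ass}(b).

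\smallskip
\emph{Step 3: elimination of the other multipliers.}
We claim that $S_{\cP}$ coincides on $\R^m$ with
\[
h(\bs)=\inf_{\lambda\geqslant0,\ \eta\in\R,\ \bmu\in\R^m_+,\ \tp\in\cC^*}\Big[\lambda\rho+\eta+\lambda\psi^*\Big(\frac{\bs+\bmu-\eta\be+\tp}{\lambda}\Big)\Big].
\]
Choosing $\bq\in\cP$ in \eqref{persp} shows that $h\geqslant S_{\cP}$. By \eqref{persp}, the bracket is a supremum of linear functions of $(\bs,\lambda,\eta,\bmu,\tp)$. As the multipliers range over a convex cone, $h$ is convex and subadditive. Taking $\lambda=0$, and then $\lambda=1$ with the other multipliers zero, gives
\begin{equation}\label{tests}
h(\eta\be-\bmu-\tp)\leqslant\eta,\qquad h(\by)\leqslant\rho+\psi^*(\by).
\end{equation}
The first bound implies $h(\by)\leqslant\max_iy_i$ for every $\by$.

Fix $\bs$. If $h(\bs)=-\infty$, there is nothing more to prove. Otherwise, $h(\bs)\leqslant h(\by)+h(\bs-\by)$ shows that $h$ is finite everywhere, so it has a subgradient $\bp$ at $\bs$:
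\begin{equation}\label{sub}
\ip{\bp}{\by}\leqslant h(\bs+\by)-h(\bs)\leqslant h(\by)\qquad\forall\by\in\R^m.
\end{equation}
With the first bound in \eqref{tests}, this gives $\ip{\bp}{\eta\be-\bmu-\tp}\leqslant\eta$ for all $\eta\in\R$, $\bmu\in\R_+^m$ and $\tp\in\cC^*$. Hence $\ip{\be}{\bp}=1$, $\bp\in\R^m_+$ and $\bp\in\cC^{**}=\cC$. With the second bound, it gives $\psi(\bp)=\sup_{\by}[\ip{\bp}{\by}-\psi^*(\by)]\leqslant\rho$. So $\bp\in\cP$. Since $h(\mathbf 0)\leqslant0$, the choice $\by=-\bs$ in \eqref{sub} yields $h(\bs)\leqslant\ip{\bp}{\bs}\leqslant S_{\cP}(\bs)$, and the claim follows.

In (P0), feasible values $t_{ij}$ exist exactly when $\theta\in T$. The best choice is then $t_{ij}=\tau_{ij}(\theta)$, because $S_{\cP}$ is nondecreasing in each coordinate. Therefore
\begin{equation}\label{dual}
D=\inf_{\theta\in T}g(\theta).
\end{equation}
If $\theta\notin T$, some $\tau_i(\theta)$ is infinite, and $g(\theta)=\infty$ by Assumption~\ref{ass}(a). Thus $D=\inf_{\theta\geqslant0}g(\theta)=V$.
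\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item If $\psi(\bp)=\|\bp-\hp\|$, then \eqref{persp} equals $\ip{\by}{\hp}$ when the dual norm of $\by$ is at most $\lambda$, and $+\infty$ otherwise. This gives \cite[Corollary~1]{EM}.
\item One may allow $c=+\infty$, and $f=-\infty$ away from the data. It suffices to restrict the supremum defining $\tau_{ij}$, and the destinations $\bxi_{ij}$, to the points where $f$ and $c(\cdot,\hxi)$ are finite. The proofs are otherwise unchanged.
\end{enumerate}

\section{On the degenerate cases}\label{sec:degenerate}

Assumption~\ref{ass} holds in the usual settings. Since $\hp$ has positive entries, part (a) holds for every $\rho\geqslant0$ if $\hp\in\cC$. It also holds if some $\bp\in\cP$ has $\psi(\bp)<\rho$ and $\cC$ contains a positive probability vector $\bp^*$ with $\psi(\bp^*)<\infty$. In that case, a small step from $\bp$ towards $\bp^*$ stays in $\cP$.

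Part (b) matters only for $\varepsilon=0$. It holds if $c$ is a norm, $f$ is upper semicontinuous at the data, and $T$ contains some $\theta_0$. Indeed, for $r>0$ and $\theta\geqslant\theta_0$,
\[
\tau_{ij}(\theta)\leqslant\max\Big\{\sup_{\bxi\in\Xi_i,\ \|\bxi-\hxi\|\leqslant r}f(\bxi),\ \ \tau_{ij}(\theta_0)-(\theta-\theta_0)r\Big\},
\]
and we let $\theta\to\infty$ and then $r\to0$. In particular, both parts hold for a bounded continuous loss and a norm cost, as in all the experiments of \cite{EM}.

Relations \eqref{weak}, \eqref{gmoves}, \eqref{mix} and \eqref{dual} do not depend on Assumption~\ref{ass}. They show that $V\leqslant D$ always holds, and they determine $D$ in every case.

\begin{theorem}[Exact value of the single-level program]\label{exact}
Let $\varepsilon,\rho\geqslant0$. If $T=\emptyset$, then $D=+\infty$. Otherwise, with $\kappa=\inf T$,
\[
D=\begin{cases}
\sup\big\{\E_Q[f]+\kappa(\varepsilon-B):\ (\bp,Q_1,\dots,Q_m)\text{ feasible in \textup{(P)}}\big\}&\text{if }\varepsilon>0,\\[1ex]
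S_{\cP}\big(\lim_{\theta\to\infty}\btau(\theta)\big)&\text{if }\varepsilon=0.
\end{cases}
\]
\end{theorem}

\begin{proof}
The cases $T=\emptyset$ and $\cP=\emptyset$ are immediate from \eqref{dual}. So is the case $\varepsilon=0$, because $S_{\cP}$ is monotone and continuous when $\cP\neq\emptyset$. In the remaining case, call the supremum $W$. For $\theta\in T$ and any feasible point, \eqref{weak} gives
\begin{equation}\label{bonus}
\E_Q[f]+\kappa(\varepsilon-B)\leqslant\E_Q[f]+\theta(\varepsilon-B)\leqslant\theta\varepsilon+\ip{\bp}{\btau(\theta)}.
\end{equation}
Hence $W\leqslant D$.

Conversely, suppose that $W<\infty$. The mixture in Step~2 satisfies $B\leqslant(1-w)b+wb'$. So \eqref{mix} remains true when $V$ is replaced by $W$ and the loss $a$ of each move by $a+\kappa(\varepsilon-b)$. The slope argument used only \eqref{mix}, and it now gives $\theta\geqslant0$ with $g(\kappa+\theta)\leqslant W$. For every $\gamma>0$ we have $\kappa+\theta+\gamma\in T$, and therefore $D\leqslant g(\kappa+\theta+\gamma)\leqslant W+\gamma\varepsilon$.
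\end{proof}

Thus, for $\varepsilon>0$, the only difference between the two problems is that (P0) credits unspent budget at the rate $\kappa$, the counterpart here of the growth rate in \cite{GK}.

Let $G(\bp)$ be the inner supremum in (P) with $\bp$ held fixed. The derivation in \cite{EM} starts by asserting that
\begin{equation}\label{fixed}
G(\bp)=\inf_{\theta\in T}\big[\theta\varepsilon+\ip{\bp}{\btau(\theta)}\big]\qquad\forall\bp\in\cP.
\end{equation}
The next corollary shows that our argument loses no instance for which that derivation is valid.

\begin{corollary}
If $\cP\neq\emptyset$ and \eqref{fixed} holds, then $V=D$, with or without Assumption~\ref{ass}. If $\cP=\emptyset$, then $V=D$ exactly when $T\neq\emptyset$.
\end{corollary}

\begin{proof}
The second claim follows from \eqref{dual}. For the first, recall that $V=\sup_{\bp\in\cP}G(\bp)\leqslant D$. If $T=\emptyset$, then \eqref{fixed} gives $V=\infty$, so let $T\neq\emptyset$. For $\varepsilon=0$, \eqref{fixed} reads $G(\bp)=\ip{\bp}{\lim_{\theta\to\infty}\btau(\theta)}$. For $\varepsilon>0$, \eqref{bonus} and \eqref{fixed} give $\E_Q[f]+\kappa(\varepsilon-B)\leqslant G(\bp)$. In both cases, Theorem~\ref{exact} yields $D\leqslant V$.
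\end{proof}

\section{Counterexamples to the unqualified statement}\label{sec:examples}

Both examples use the cost $c(\xi,\xi')=|\xi-\xi'|$ on the real line, the function $\psi(\bp)=\|\bp-\hp\|_1$, and a loss that does not depend on $\bx$. Their cones are closed, convex, pointed and full-dimensional, as \cite{EM} requires.

\subsection{A zero transport budget}

Take the single region $\R$, the single data point $0$, $\cC=\R_+$ and $\varepsilon=0$. Only $\delta_0$ is feasible, so $V=f(0)$. If $f(\xi)=\xi^2$, then $T=\emptyset$, so $V=0$ and $D=\infty$. If $f$ is the indicator function of $\R\setminus\{0\}$, an example taken from \cite[Remark~3]{ZYG}, then $V=0$ and $D=1$. In both cases, part (a) of Assumption~\ref{ass} holds and part (b) fails.

\subsection{A region forced to have zero mass}

Take the regions $[-2,-1)$, $[-1,0)$ and $[0,\infty)$, with data points $-3/2$, $-1/2$ and $1$, so that $\hp=\be/3$. Let
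\[
f(\xi)=\max\{\xi,0\},\qquad\cC=\{\bp\in\R^3_+:p_1\geqslant2p_2+3p_3\},\qquad\rho=2/3,\qquad\varepsilon>0.
\]
The vector $(0.8,0.1,0.1)$ lies in the interior of $\cC$, so the Slater condition used in \cite{EM} is satisfied.

For $\bp\in\cP$, the cone constraint gives $3p_1\geqslant2+p_3$. On the other hand, $2(p_1-1/3)\leqslant\|\bp-\hp\|_1\leqslant2/3$ gives $p_1\leqslant2/3$. It follows that $\cP=\{(2/3,1/3,0)\}$. The loss vanishes on the first two regions, so $V=0$ and $g(\theta)=\theta\varepsilon$. However, $\tau_3(\theta)=\sup_{\xi\geqslant0}[\xi-\theta|\xi-1|]$ is finite exactly when $\theta\geqslant1$. By \eqref{dual}, $D=\varepsilon>V$. Here part (b) of Assumption~\ref{ass} holds and part (a) fails.

\section{Conclusions}\label{sec:conclusions}

The reformulation of Esteban-P\'erez and Morales follows from two observations. Any two relocations of the data can be mixed, which produces the price of transport. The remaining multipliers define a sublinear function whose subgradients are admissible mass vectors, which accounts for the simplex, the order cone and the ball of masses together. These observations also give the exact value of the single-level program in the degenerate cases where it differs from the worst-case expectation.

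\end{document}
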